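\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{notation}{Notation}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\pt}{\partial}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\bfseries Shape Design for the First Eigenvalue of a Weakly Degenerate Operator and the Contact Angle at Its Degenerate Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
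Let $N\ge2$ and $0<\al<1$. We minimize the first Dirichlet eigenvalue of $-\Delta_{x'}-\pt_{x_N}(x_N^\al\pt_{x_N})$ among open subsets of $\{x_N>0\}$ of given volume. We first prove that minimizers exist and that, up to a null set, each is a body of revolution resting on the degenerate hyperplane along a flat face. We then determine how the boundary leaves this face. In the metric of the operator it does so at an obtuse angle, given by an explicit equation involving only $\al$. Consequently, the boundary is of class $C^{1,\al/(2-\al)}$, and this exponent is exact. Finally, we show that the horizontal sections widen up to one height and shrink above it.
\end{abstract}

\section{Introduction}

Elliptic and parabolic equations whose diffusion vanishes on a hypersurface are usually studied in weighted Sobolev spaces; see \cite{FKS,HKM}. Variation of the domain has recently become a tool in their control theory. Under the name of shape design, it is used in \cite{GYZ,YGSZ,YG} to approximate a degenerate equation by uniformly parabolic ones.

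The basic optimization problem of shape design is to minimize the first Dirichlet eigenvalue at fixed volume. For the Laplacian the solution is a ball, by the Faber--Krahn inequality \cite{Henrot}, and for uniformly elliptic problems in a container there is a detailed regularity theory \cite{BL,RTV}. Less is known for degenerate operators. Faber--Krahn type estimates away from the singular set appear in \cite{FH}, and the position of a degenerate point in a fixed domain is optimized in \cite{Point}.

Our starting point is the equation studied by Yang and Guo \cite{YG}:
\begin{equation}\label{heat}
\begin{cases}
\pt_ty-\Div(A\nabla y)=0,&\mbox{in }\Om\times(0,T),\\
y=0,&\mbox{on }\pt\Om\times(0,T),
\end{cases}
\qquad A=\mathrm{diag}(1,\cdots,1,x_N^\al),
\end{equation}
where $\al\in(0,1)$ and $\Om\subset H:=\R^{N-1}\times(0,\infty)$. They take $\Om$ convex and of class $C^3$, with a flat face $\Ga_N^0=\pt\Om\cap\{x_N=0\}$. They observe the solution on $\Ga^+=\{x\in\pt\Om\colon A\nu\cdot e_N>0\}$, which stays away from that face. We ask which geometry the equation itself selects: \emph{which domain of given volume loses its heat most slowly, and how does it meet the degenerate hyperplane?} The decay rate of \eqref{heat} is
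\[
\la_1(\Om)=\inf_{0\ne v\in C_0^\infty(\Om)}\frac{\int_\Om\nabla v\cdot A\nabla v\df x}{\int_\Om v^2\df x},
\]
so the problem is
\begin{equation}\label{problem}
\min\{\la_1(\Om)\colon\Om\subset H\mbox{ open},\ |\Om|=V_0\}.
\end{equation}
Two effects compete. The material near $\{x_N=0\}$ conducts badly, but the hyperplane still absorbs heat.

The closest earlier results are the isoperimetric inequalities for a power of the distance to a hyperplane, due to Maderna and Salsa \cite{MS} in the plane and to Brock, Chiacchio and Mercaldo \cite{BCM} in all dimensions; see also \cite{CR}. After the change of variables \eqref{change} below, they bound $\la_1(\Om)$ from below by the first eigenvalue of a dome
\[
\Big\{x\in H\colon|x'|^2+\frac{4}{(2-\al)^2}x_N^{2-\al}<\rho^2\Big\}
\]
with the natural boundary condition on its base. This solves \eqref{problem} for $\al\in[1,2)$, where the base has zero capacity. For $\al\in(0,1)$ the symmetrization destroys the Dirichlet condition, and we shall see that the dome is not optimal.

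Problem \eqref{problem} leads to a Bernoulli free boundary meeting a fixed wall. For uniformly elliptic operators with zero Dirichlet data on the wall, the contact is tangential; see Chang-Lara and Savin \cite{CLS}, and \cite{RTV} for eigenvalues. Ferreri, Tortone and Velichkov \cite{FTV} obtain a Young-type law by replacing the Dirichlet condition with a prescribed flux. Here the Dirichlet condition is kept and there is no surface energy. The degeneracy alone produces a contact angle. To our knowledge, neither this law nor the minimizers of \eqref{problem} for $\al\in(0,1)$ have been described before.

\begin{notation}
Throughout, $N\ge2$, $\al\in(0,1)$ and $\be=\frac{\al}{2-\al}\in(0,1)$. We denote by $\theta_\al$ the unique zero in $(0,\pi)$ of
\begin{equation}\label{angle}
f_\be(\theta)=\sin^{1-\be}\theta+\be\cos\theta\int_0^\theta\sin^{-\be}s\df s.
\end{equation}
It lies in $(\frac\pi2,\pi)$; see Lemma \ref{Lwedge}. The letters $c,C$ denote positive constants that may change from line to line.
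\end{notation}

We prove three theorems.

\begin{theorem}\label{T1}
Let $\al\in(0,1)$ and $V_0>0$. Problem \eqref{problem} has a solution. Up to a null set and a translation in $x'$, every solution is a solution of the form
\[
\Om=\{(x',x_N)\colon0<x_N<h,\ |x'|<a(x_N)\},
\]
where $a\in C([0,h])$, $a>0$ on $[0,h)$ and $a(h)=0$. In particular, $\Ga_N^0$ is an $(N-1)$-dimensional ball of positive radius. The rest of $\pt\Om$ is an analytic hypersurface, on which the first eigenfunction $\Phi_1$ satisfies $\nabla\Phi_1\cdot A\nabla\Phi_1=\mathrm{const}$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\Om$ be as in Theorem \ref{T1}. Near $\Ga_N^0$, the boundary is a graph $x_N=g(|x'|-a(0))$, where $g(d)=0$ for $d\le0$ and
\begin{equation}\label{law}
g(d)\sim\Big(\frac{2-\al}{2}\,|\tan\theta_\al|\,d\Big)^{\frac{2}{2-\al}}\quad\mbox{as }d\downarrow0.
\end{equation}
This relation may be differentiated twice. Hence $\pt\Om\in C^{1,\be}$, and $\pt\Om\notin C^{1,\gamma}$ for every $\gamma>\be$.
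\end{theorem}

\begin{theorem}\label{T3}
Let $\Om$ be as in Theorem \ref{T1}. There is $h_*\in(0,h)$ such that $a$ is strictly increasing on $[0,h_*]$ and strictly decreasing on $[h_*,h]$. The closure of $\Ga^+$ is $\pt\Om\cap\{x_N\ge h_*\}$.
\end{theorem}

Formula \eqref{law} says that, in the metric $|\mathrm dx'|^2+x_N^{-\al}\mathrm dx_N^2$, the interior angle at the rim of the face is $\theta_\al$, whatever the dimension and the volume. By \eqref{angle}, $\theta_\al\to\pi$ as $\al\to0$ and $\theta_\al\to\frac\pi2$ as $\al\to1$. These are the angles of a tangent ball and of the dome.

Thus optimality forces two features of the geometry in \cite{YG}, namely the flat face and its separation from $\Ga^+$. It excludes a third, since no optimal domain is of class $C^2$. We do not prove that the optimal domain is unique or convex, and we do not compute the minimum in \eqref{problem}.

Section \ref{S2} sets up the function spaces and solves a relaxed problem. Section \ref{S3} proves growth estimates, symmetry and the presence of the face. Section \ref{S4} studies blow-up limits. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S5}, and Theorem \ref{T3} in Section \ref{S6}.

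\section{Solution spaces}\label{S2}

We use the coordinates $z=(x',r)\in H$ defined by
\begin{equation}\label{change}
x_N=\Big(\frac{r}{1+\be}\Big)^{1+\be},\qquad1+\be=\frac2{2-\al}.
\end{equation}
Then $\nabla v\cdot A\nabla v$ becomes $|\nabla_zv|^2$, and $\mathrm dx$ becomes a constant multiple of $\mathrm d\mu=|r|^\be\mathrm dz$. Gradients, distances and balls now refer to $z$. Set
\[
Lv=\Delta v+\frac\be rv_r,\qquad E(v)=\int|\nabla v|^2\df\mu,\qquad\|v\|^2=\int v^2\df\mu .
\]
For open $D\subset H$, let $X(D)$ be the completion of $C_0^\infty(D)$ in the norm $(E(v)+\|v\|^2)^{1/2}$, and let $\la(D)$ be the infimum of $E(v)/\|v\|^2$ on $X(D)\setminus\{0\}$. This is $\la_1$ in the new coordinates. We write $X=X(H)$ and extend its elements by zero to $\R^N$.

\subsection{Weighted inequalities}

The weight $|r|^\be$ belongs to the class $A_2$. The next lemma is known \cite{FKS,HKM}. Part (i) follows from the weighted Sobolev inequality and H\"older's inequality, and part (ii) from Moser's iteration.

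\begin{lemma}\label{Lknown}
Let $B_\rho\subset\R^N$ be any ball of radius $\rho\le1$.

(i) There is $\sigma=\sigma(N,\be)>0$ such that every $v$ of finite energy with compact support in $B_\rho$ satisfies
\[
\|v\|^2\le C\rho^2\Big(\frac{\mu(\{v\ne0\})}{\mu(B_\rho)}\Big)^\sigma E(v).
\]

(ii) If $v\ge0$ satisfies $-\Div(|r|^\be\nabla v)\le\la|r|^\be v$ weakly in $B_\rho$, then for every $q>0$,
\[
\esssup_{B_{\rho/2}}v\le C(N,\be,\la,q)\Big(\frac1{\mu(B_\rho)}\int_{B_\rho}v^q\df\mu\Big)^{1/q}.
\]
\end{lemma}

We need Hardy's inequality on balls that may be tangent to the hyperplane.

\begin{lemma}[Hardy's inequality]\label{LHardy}
Let $B$ be a ball contained in $H$, or $B=H$, and let $d=\dist(\cdot,\pt B)$. Then
\[
\int_B\frac{v^2}{d^2}\df\mu\le\frac4{(1-\be)^2}E(v)\quad\mbox{for all }v\in X(B).
\]
\end{lemma}

\begin{proof}
Since $\Delta d\le0$, $|\nabla d|=1$ and $d\le r$, we have $\Div(r^\be d^{-1}\nabla d)\le-(1-\be)r^\be d^{-2}$. For $v\in C_0^\infty(B)$ this gives $(1-\be)\int v^2d^{-2}\df\mu\le2\int|v||\nabla v|d^{-1}\df\mu$. The Cauchy--Schwarz inequality and density finish the proof.
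\end{proof}

\begin{lemma}\label{Lcompact}
A bounded sequence $\{v_k\}\subset X$ is precompact in $L^2(\mu)$ if
\begin{equation}\label{thin}
\sup_k\frac{\mu(B_1(z)\cap\{v_k\ne0\})}{\mu(B_1(z))}\to0\quad\mbox{as }|z|\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lknown} (i) to cut-offs of $v_k$ on unit balls with bounded overlap. By \eqref{thin}, the mass of $v_k^2$ near infinity is uniformly small. By Lemma \ref{LHardy}, its mass in $\{r<\e\}$ is $O(\e^2)$. Rellich's theorem applies on the remaining compact part of $H$.
\end{proof}

\subsection{Existence of a relaxed minimizer}

For $0\ne v\in X$, define
\[
J(v)=\frac{E(v)}{\|v\|^2}+\mu(\{v\ne0\}).
\]

\begin{proposition}\label{Pexist}
The functional $J$ attains its minimum at some $u\ge0$ with $\|u\|=1$.
\end{proposition}

\begin{proof}
Take a minimizing sequence with $v_k\ge0$ and $\|v_k\|=1$. Reflections in vertical hyperplanes preserve $\mu$, so the corresponding polarizations preserve $X$, $E$ and the distribution function. The symmetric decreasing rearrangement in $x'$ is an $L^2(\mu)$-limit of iterated polarizations (apply \cite{BS} to $r^{\be/2}v_k$). Hence we may assume that $v_k$ is a nonincreasing function of $|x'|$ for each $r$.

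The measures $\mu(\{v_k>0\})$ are bounded, and $\mu(B_1(z))\ge c(1+|r|)^\be$. So the quotient in \eqref{thin} is uniformly small for large $|r|$. If $|x'|\ge2j+1$, the ball $B_1(z)$ has $j$ disjoint horizontal translates towards the axis, each containing at least as much of $\{v_k>0\}$. The quotient is then at most $C/j$. Thus \eqref{thin} holds, and a subsequence converges weakly in $X$, strongly in $L^2(\mu)$ and almost everywhere. Its limit is a minimizer by weak lower semicontinuity and Fatou's lemma.
\end{proof}

\section{Shape design}\label{S3}

From now on, $u$ is an arbitrary minimizer of $J$ with $u\ge0$ and $\|u\|=1$, and constants may depend on $u$. Put $\la=E(u)$, $m=\mu(\{u>0\})$ and
\[
G(v,w)=\int(\nabla v\cdot\nabla w-\la vw)\df\mu,\qquad G(v)=G(v,v).
\]
Then $G(u)=0$, and minimality reads
\begin{equation}\label{min}
G(v)\ge\|v\|^2\big(m-\mu(\{v\ne0\})\big)\quad\mbox{for all }v\in X.
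\end{equation}
If $\zeta$ is bounded and Lipschitz, then $G((1+t\zeta)u)\ge0$ for all $t$. Therefore
\begin{equation}\label{cacc}
G(u,\zeta u)=0,\qquad G(\zeta u)=\int u^2|\nabla\zeta|^2\df\mu .
\end{equation}
If $0\le\vp\in C_0^\infty(\R^N)$ and $t>0$, then $0\le G((u-t\vp)_+)\le G(u-t\vp)+\la t^2\|\vp\|^2$. Therefore
\begin{equation}\label{sub}
G(u,\vp)\le0 .
\end{equation}
By Lemma \ref{Lknown} (ii), $u$ is bounded and tends to zero at infinity.

We fix $\rho_0\in(0,1)$ such that $\int_Bu^2\df\mu\le\frac12$ for all balls $B$ of radius at most $\rho_0$, and $G\ge\frac12E$ on $X(B)$ when such a ball lies in $H$. The latter is possible by Lemma \ref{LHardy}.

\subsection{Growth estimates}

The next two lemmas adapt the estimates of Alt and Caffarelli \cite{AC}. Their constants stay uniform up to the hyperplane.

\begin{lemma}\label{Lnondeg}
There is $c_0>0$ with the following property. If $z\in\R^N$, $\rho\le\rho_0$ and $u\le c_0\rho$ in $B_\rho(z)$, then $u=0$ in $B_{\rho/2}(z)$. In particular, $u$ has bounded support.
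\end{lemma}

\begin{proof}
Let $B^k$ be the ball with center $z$ and radius $(1+2^{-k})\rho/2$, and set $a_k=\rho^{-2}\mu(B^0)^{-1}\int_{B^k}u^2\df\mu$. Take cut-offs $\eta_k\in C_0^\infty(B^k)$ equal to $1$ on $B^{k+1}$, with $|\nabla\eta_k|\le C2^k/\rho$. From \eqref{min} with $v=(1-\eta_k)u$, and from \eqref{cacc}, we get
\[
\mu(B^{k+1}\cap\{u>0\})\le C4^ka_k\mu(B^0),\qquad E(\eta_{k+1}u)\le C4^ka_k\mu(B^0).
\]
Lemma \ref{Lknown} (i), applied to $\eta_{k+1}u$, gives $a_{k+2}\le C(4^ka_k)^{1+\sigma}$. Since $a_0\le c_0^2$, we obtain $a_{2k}\to0$ when $c_0$ is small.
\end{proof}

\begin{lemma}\label{Lalt}
The function $u$ is continuous in $H$, and $Lu+\la u=0$ in the open set $D=\{u>0\}$. There is $C_0$ such that the following hold for every ball $B=B_\rho(z)\subset H$ with $\rho\le\rho_0$.

(i) Either $B\subset D$, or $u\le C_0\rho$ in $B_{\rho/2}(z)$.

(ii) There is $\vp\in X(B)$ with $(L+\la)(u+\vp)=0$ in $B$ and $E(\vp)\le C\mu(B\cap\{u=0\})$.
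\end{lemma}

\begin{proof}
{\it Step 1: Replacement.} Let $\vp\in X(B)$ solve $G(\vp,\psi)=-G(u,\psi)$ for all $\psi\in X(B)$, and put $\hat u=u+\vp$. Testing with the negative part of $\vp$ and using \eqref{sub}, we find $\vp\ge0$. Testing with $\vp$ gives $\|\hat u\|\le C$ and $G(\hat u)=-G(\vp)\le-\frac12E(\vp)$. Now \eqref{min} with $v=\hat u$ proves (ii).

{\it Step 2: A lower bound.} Let $M=\esssup_{B_{\rho/2}(z)}u$. In $B_{3\rho/4}(z)$ we have $\be/r\le4/\rho$, so Harnack's inequality gives $\hat u\ge cM$ on $B_{\rho/2}(z)$. Let $r_z$ be the height of $z$, let $t=|\cdot-z|/\rho$, and put $w=e^{-kt^2}-e^{-k}$ with $k=2N+2$. Then
\[
Lw=\rho^{-2}e^{-kt^2}\Big(4k^2t^2-2kN-2k\be\frac{r-r_z}r\Big)\ge0\quad\mbox{for }\tfrac12<t<1 .
\]
Since $\hat u\ge0$ and $L\hat u\le0$, the maximum principle yields $\hat u\ge cMd/\rho$ in $B$, where $d=\dist(\cdot,\pt B)$. On $\{u=0\}$ we have $\vp=\hat u$. Hence, by Lemma \ref{LHardy} and (ii),
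\[
c\frac{M^2}{\rho^2}\mu(B\cap\{u=0\})\le\int_B\frac{\vp^2}{d^2}\df\mu\le C\mu(B\cap\{u=0\}).
\]
If $M>C_0\rho$ with $C_0$ large, this measure is zero. Then $\vp=0$, and $u=\hat u$ is a positive solution in $B$.

{\it Step 3: Continuity.} Define $u^*(z)=\lim_{\rho\to0}\esssup_{B_\rho(z)}u$. If $u^*(z)>0$, Step 2 shows that $u$ agrees almost everywhere with a smooth positive solution near $z$. If $u^*(z)=0$, then $u^*$ is continuous at $z$ by upper semicontinuity. Since $u\le u^*$ almost everywhere, $u^*$ is a continuous representative of $u$. Step 2 now gives (i).
\end{proof}

We call $F=\pt D\cap H$ the free boundary. Its closure $\overline F$ is taken in $\R^N$.

\begin{lemma}\label{Lgrowth}
(i) If $p=(p',0)$ and $0<r<\rho\le1$, then $u(p',r)\le C(r/\rho)^{1-\be}\sup_{B_{2\rho}(p)}u$. In particular, $u\le Cr^{1-\be}$ in $H$, and $u\in C(\R^N)$.

(ii) We have $|\nabla u|\le C(1+u/r)\le Cr^{-\be}$ almost everywhere in $D$.

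(iii) If $p\in\overline F$, then $c\rho\le\sup_{B_\rho(p)}u\le C\rho$ for all small $\rho$.
\end{lemma}

\begin{proof}
(i) Let $S=\sup_{B_{2\rho}(p)}u$, which we may assume positive. On the cylinder $\{|x'-p'|<\rho,\ 0<r<\rho\}$, put
\[
w=(2+\la)S\Big(\frac{|x'-p'|^2}{\rho^2}+(N+1)\frac{r^{1-\be}}{\rho^{1-\be}}-N\frac{r^2}{\rho^2}\Big).
\]
This function has finite energy, is nonnegative, exceeds $S$ on the top and the sides, and satisfies $-Lw\ge\la S$. Testing this inequality and \eqref{sub} with $(u-w)_+$ gives $u\le w$.

(ii) Let $z\in D$ and $\delta=\dist(z,\pt D)\le r$. Interior estimates for positive solutions give $|\nabla u(z)|\le Cu(z)/\min\{\delta,\rho_0\}$. If $\delta<\min\{r,\rho_0\}$, then Lemma \ref{Lalt} (i) with $\rho\downarrow\delta$ gives $u(z)\le C_0\delta$. Otherwise the denominator is $\min\{r,\rho_0\}$. The second bound follows from (i), since $D$ is bounded.

(iii) The lower bound is Lemma \ref{Lnondeg}. For $p\in F$, the upper bound is Lemma \ref{Lalt} (i). Suppose that $p$ lies on the hyperplane.

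Write $r(z)$ for the height of $z$. If $0<r(z)\le\rho_0$, apply Lemma \ref{Lalt} (i) to the tangent ball $B_{r(z)}(z)$, and use Harnack's inequality when that ball lies in $D$. In both cases,
\begin{equation}\label{chain}
u(\tilde z)+r(\tilde z)\le C\big(u(z)+r(z)\big)\quad\mbox{for }|\tilde z-z|<r(z)/2 .
\end{equation}
Choose $(y',s)\in F\cap B_\rho(p)$. This point belongs to $B_\rho((y',\rho))$, so $u(y',\rho)\le C_0\rho$. A point of $B_\rho(p)\cap H$ at height $r$ is reached from $(y',\rho)$ in at most $C(1+\log(\rho/r))$ steps of the form \eqref{chain}, first horizontal and then vertical. Thus $u\le C\rho(\rho/r)^k$ in $B_\rho(p)\cap H$ for some fixed $k>0$. The $\mu$-average of $\rho/|r|$ over $B_\rho(p)$ is a finite constant. So Lemma \ref{Lknown} (ii) with $q=1/k$ gives $u\le C\rho$ in $B_{\rho/2}(p)$.
\end{proof}

\subsection{Optimal sets and their symmetry}

\begin{proposition}\label{Pshape}
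Problem \eqref{problem} has a solution. In the coordinates \eqref{change}, its solutions are, up to null sets, the dilates with the prescribed volume of the sets $D=\{u>0\}$, where $u$ is a nonnegative minimizer of $J$. Each such $D$ is connected. After a translation in $x'$, the function $u$ depends only on $(|x'|,r)$ and is nonincreasing in $|x'|$.
\end{proposition}

\begin{proof}
{\it Step 1: Connectedness.} Let $D_1$ be a component of $D$. The functions $(u-\e)_+1_{D_1}$ have compact support in $D_1$. Hence $u1_{D_1}\in X(D_1)$, and the equation gives $G(u1_{D_1})=0$. By \eqref{min}, $\mu(D_1)\ge m$. So $D_1=D$ and $u\in X(D)$.

{\it Step 2: Optimal sets.} Every open $D'\subset H$ satisfies $\la(D')+\mu(D')\ge\min J$, and $D$ gives equality. Conversely, suppose that $D'$ gives equality. By Lemma \ref{Lcompact}, $\la(D')$ is attained by some $v\ge0$. Then $v$ minimizes $J$, and $\{v>0\}=D'$ up to a null set. Finally,
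\[
\min_{t>0}\big(\la(tD')+\mu(tD')\big)=\min_{t>0}\big(t^{-2}\la(D')+t^{N+\be}\mu(D')\big)
\]
is a strictly increasing function of the dilation invariant quantity $\la(D')\mu(D')^{2/(N+\be)}$. This proves the assertions about \eqref{problem}.

{\it Step 3: Symmetry.} We combine polarization with analyticity, in the spirit of \cite{BS,Lopes}. Let $P$ be an open half-space bounded by a vertical hyperplane, and let $\tilde u$ be the reflection of $u$ in $\pt P$. The polarization of $u$ equals $v=\max\{u,\tilde u\}$ in $P$ and $\min\{u,\tilde u\}$ outside $P$. It is again a minimizer, so it is analytic on its positivity set, and that set is connected. Folding across $\pt P$ shows that $\overline P\cap\{v>0\}$ is connected. Hence so is $P\cap\{v>0\}$.

Suppose that $u>\tilde u$ at some point of $P$, and let $O$ be the component of $D\cap P$ containing it. By analyticity, $v=u$ in $O$. It follows that $O$ is both open and closed in $P\cap\{v>0\}$. Thus either $u\ge\tilde u$ throughout $P$, or $u\le\tilde u$ throughout $P$.

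Translate so that $\int x'u\df\mu=0$. Let $P=\{\ell>0\}$, where $\ell$ is affine in $x'$ and $\ell(0)\ge0$. Then $\int_P(u-\tilde u)\ell\df\mu=\int u\ell\df\mu\ge0$, so $u\ge\tilde u$ in $P$. Taking for $\pt P$ the bisector of $x'$ and $y'$, we obtain $u(x',r)\ge u(y',r)$ whenever $|x'|\le|y'|$.
\end{proof}

We may therefore write $D=\{(x',r)\in H\colon|x'|<R(r)\}$, where $R\ge0$ is bounded, lower semicontinuous and zero for large $r$.

\subsection{The flat face}

Let $\xi\in C_0^\infty(\R^N;\R^N)$ have last component $\xi_N=0$ on $\{r=0\}$. Differentiating $J(u\circ(\mathrm{id}+t\xi)^{-1})$ at $t=0$, we obtain
\begin{equation}\label{inner}
\int_H\Big[e\Big(\Div\xi+\be\frac{\xi_N}r\Big)-2\nabla u\cdot(D\xi)\nabla u\Big]\df\mu=0,\qquad e=|\nabla u|^2-\la u^2+1_D .
\end{equation}

\begin{lemma}\label{Lface}
We have $R_0:=\limsup_{r\downarrow0}R(r)>0$.
\end{lemma}

\begin{proof}
Translation in $x_N$ is generated by a multiple of $r^{-\be}e_N$. Accordingly, take $\xi=r^{-\be}\zeta(r)e_N$ near $\overline D$, with $\zeta\in C_0^\infty(0,\infty)$. Put
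\[
K(r)=\int u_r^2\df x',\qquad P(r)=\int(2u_r^2-e)\df x'.
\]
Then \eqref{inner} says that $P'=-2\be K/r$. Since $P=0$ for large $r$, it has the representative
\[
P(r)=2\be\int_r^\infty K(s)\frac{\mathrm ds}s .
\]
As $K\not\equiv0$, we have $P\ge c$ near $0$. By Lemma \ref{Lgrowth} (i), for almost all small $r$,
\[
K\ge P-\la\int u^2\df x'\ge(1-Cr^{2-2\be})P .
\]
Hence $(\log(r^{2\be}P))'\le Cr^{1-2\be}$, which is integrable at $0$. It follows that $P\ge cr^{-2\be}$, and then $K\ge cr^{-2\be}$. On the other hand, Lemma \ref{Lgrowth} (ii) gives $K\le Cr^{-2\be}R^{N-1}$. So $R(r)\ge c$ for almost all small $r$.
\end{proof}

\section{Blow-up limits}\label{S4}

For $p=(p',r_p)\in\overline F$, set $u_\rho(z)=\rho^{-1}u(p+\rho z)$. Let $(H_p,\be_p)=(H,\be)$ if $r_p=0$, and $(H_p,\be_p)=(\R^N,0)$ if $r_p>0$. In this section constants may depend on $p$.

\subsection{Compactness and homogeneity}

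\begin{lemma}\label{Lblow}
Every sequence $\rho\to0$ has a subsequence along which $u_\rho$ converges to some $V$, locally uniformly in $\R^N$ and strongly in $H^1_{\rm loc}(H_p)$. The limit has the following properties.

(i) $V$ is nonnegative, nonzero and homogeneous of degree one. It vanishes outside $H_p$, and $\Div(|r|^{\be_p}\nabla V)=0$ in $\{V>0\}$.

(ii) On each compact subset of the interior of $\{V=0\}$, the functions $u_\rho$ eventually vanish.

(iii) Suppose that $\{V>0\}$ is the intersection of $H_p$ with a half-space, and that $V$ is smooth up to $H_p\cap\pt\{V>0\}$. Then $|\nabla V|=1$ on this hypersurface.

(iv) If $p'$ is a positive multiple of $e_1$, then $V$ depends only on $(x_1,r)$ and is nonincreasing in $x_1$.
\end{lemma}

\begin{proof}
{\it Step 1: Convergence.} By Lemma \ref{Lgrowth}, the $u_\rho$ are locally uniformly bounded, and uniformly Lipschitz on compact subsets of $H_p$. If $r_p=0$, they also satisfy $u_\rho\le Cr_+^{1-\be}$ on bounded sets. This gives a locally uniform limit $V$, which is nonzero by Lemma \ref{Lgrowth} (iii) and solves the stated equation.

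For $\eta\in C_0^\infty(H_p)$, testing that equation with $\eta(V-\e)_+$ and letting $\e\to0$ gives
\[
\int\eta|\nabla V|^2|r|^{\be_p}\df z=-\int V\nabla V\cdot\nabla\eta\,|r|^{\be_p}\df z.
\]
Comparison with the rescaled first identity in \eqref{cacc} shows that the local energies converge. So the convergence is strong in $H^1_{\rm loc}(H_p)$.

Part (ii) follows from Lemma \ref{Lnondeg}. In the situation of (iii), it implies $1_{\{u_\rho>0\}}\to1_{\{V>0\}}$ almost everywhere. We can then pass to the limit in the rescaled identity \eqref{inner} for $\xi\in C_0^\infty(H_p;\R^N)$. Integration by parts turns the result into
\[
\int_{\pt\{V>0\}}(1-|\nabla V|^2)\,\xi\cdot\nu\,|r|^{\be_p}\df S=0,
\]
which proves (iii). Part (iv) follows from the symmetry of $u$, the Lipschitz bound and $|p'+\rho x'|=|p'|+\rho x_1+O(\rho^2)$.

{\it Step 2: Homogeneity.} We use a weighted form of the monotonicity formula of Weiss \cite{Weiss}. Let $n=N+\be_p$, $B_\rho=B_\rho(p)$ and $\mathrm d\omega=|r|^\be\mathrm dS$, and put
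\[
I(\rho)=\int_{B_\rho}e\df\mu,\qquad S(\rho)=\int_{\pt B_\rho}u^2\df\omega,\qquad W=\rho^{-n}I-\rho^{-n-1}S .
\]
By Lemma \ref{Lgrowth} (iii) and \eqref{cacc}, $\int_{B_\rho}|e|\df\mu\le C\rho^n$ and $S\le C\rho^{n+1}$. So $W$ is bounded. In $B_\rho$ we have $N+\be(r-r_p)/r=n+O(\rho)$.

Let radial cut-offs $\zeta$ tend to $1_{B_\rho}$, both in \eqref{inner} with $\xi=(z-p)\zeta$ and in the first identity of \eqref{cacc}. Together with direct differentiation of $S$, this gives, for almost all small $\rho$,
\begin{align*}
\rho I'&=nI-2\int_{B_\rho}|\nabla u|^2\df\mu+2\rho\int_{\pt B_\rho}u_\nu^2\df\omega+O(\rho^{n+1}),\\
\int_{B_\rho}|\nabla u|^2\df\mu&=\int_{\pt B_\rho}uu_\nu\df\omega+O(\rho^{n+2}),\\
\rho S'&=(n-1)S+2\rho\int_{\pt B_\rho}uu_\nu\df\omega+O(\rho^{n+2}).
\end{align*}
Consequently,
\[
W'(\rho)=2\rho^{-n}\int_{\pt B_\rho}\Big(u_\nu-\frac u\rho\Big)^2\df\omega+O(1).
\]
Thus $|z-p|^{-n-2}((z-p)\cdot\nabla u-u)^2$ is $\mu$-integrable near $p$. After rescaling, $z\cdot\nabla u_\rho-u_\rho\to0$ in $L^2_{\rm loc}(H_p)$. Hence $z\cdot\nabla V=V$.
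\end{proof}

\subsection{Regularity of the free boundary}

The following result is known. The $C^{1,\gamma}$ estimate is De Silva's \cite[Theorem 1.1 and its proof]{DS}. The higher estimates and analyticity follow from the hodograph transform of Kinderlehrer and Nirenberg \cite{KN} and Schauder theory.

\begin{lemma}\label{Lflat}
There is $\bar\e=\bar\e(N)>0$ with the following property. Let $v\ge0$ be a continuous viscosity solution in $B_1(0)$ of
\[
\Delta v=bv\ \mbox{ in }\{v>0\},\qquad|\nabla v|=k\ \mbox{ on }\pt\{v>0\},
\]
with $0\in\pt\{v>0\}$. Suppose that $b,k$ are analytic, $k(0)=1$, $\|b\|_{C^4}+\|k-1\|_{C^4}\le\bar\e$, and
\[
(z\cdot\tau-\bar\e)_+\le v(z)\le(z\cdot\tau+\bar\e)_+
\]
for a unit vector $\tau$. Then, in $B_{1/4}(0)$, the set $\{v>0\}$ is the region above an analytic graph in the direction $\tau$, and $v$ is analytic up to the graph. The $C^3$ norms of the graph and of $v$ on that region are at most $C(N)$.
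\end{lemma}

\begin{proposition}\label{Preg}
The set $F$ is an analytic hypersurface with $D$ on one side. The function $u$ is analytic up to $F$, and $|\nabla u|=1$ on $F$. Moreover, $R$ is continuous on $(0,\infty)$.
\end{proposition}

\begin{proof}
Let $V$ be a blow-up limit at $p\in F$. We claim that $V=c_1(z\cdot\tau)_++c_2(-z\cdot\tau)_+$ for a unit vector $\tau$, with $c_1>0$ and $c_2\ge0$.

If $p'\ne0$, then $V$ depends on two variables. The claim holds because a harmonic function of degree one in a plane sector is linear. If $p'=0$, then $V$ is nonincreasing in $|x'|$, so $V(x',0)\le V(0)=0$. On each of the hemispheres $\{|z|=1,\ \pm r>0\}$, the function $V$ either vanishes or has Rayleigh quotient $N-1$. This is the first Dirichlet eigenvalue of the hemisphere, so $V$ is a multiple of $r$ there.

Suppose that $c_2>0$. Then $|B_1\cap\{u_\rho=0\}|\to0$ along the subsequence. By Lemma \ref{Lalt} (ii), $V$ is harmonic in $B_1$, which contradicts the minimum principle. So $c_2=0$, and $c_1=1$ by Lemma \ref{Lblow} (iii).

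Near $p$, put $v=(r/r_p)^{\be/2}u$. Then
\begin{equation}\label{liouville}
\Delta v=\Big(\frac{\be(\be-2)}{4r^2}-\la\Big)v\ \mbox{ in }D,\qquad|\nabla v|=(r/r_p)^{\be/2}\ \mbox{ on }F.
\end{equation}
The boundary condition holds in the viscosity sense. Indeed, if $\vp_+$ touches $v$ at a point of $F$, blowing up there compares $(\nabla\vp\cdot z)_+$ with a half-plane solution of the stated slope. By uniform convergence and Lemma \ref{Lblow} (ii), a rescaling of $v$ at $p$ satisfies the hypotheses of Lemma \ref{Lflat}. This proves the assertions on $F$ and $u$.

If $R(r)<\limsup_{s\to r}R(s)$ for some $r>0$, then $F$ contains an open piece of $\R^{N-1}\times\{r\}$. Being analytic and closed in $H$, it contains that whole hyperplane. This is impossible because $D$ is bounded.
\end{proof}

\section{The contact angle}\label{S5}

We use polar coordinates $x_1=-t\cos\theta$, $r=t\sin\theta$, with $0\le\theta\le\pi$. A function $tf(\theta)$ satisfies $L(tf)=0$ exactly when
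\begin{equation}\label{ode}
(f'\sin^\be\theta)'+(1+\be)f\sin^\be\theta=0 .
\end{equation}

\begin{lemma}\label{Lwedge}
The solutions of \eqref{ode} with $f(0+)=0$ are the multiples of $f_\be$. The function $f_\be$ has exactly one zero $\theta_\al$ in $(0,\pi)$, and $\theta_\al>\frac\pi2$. Moreover, $\pt_r(tf_\be)=\sin^{-\be}\theta$.
\end{lemma}

\begin{proof}
Differentiating \eqref{angle} gives
\[
f_\be'\sin^\be\theta=\cos\theta-\be\sin^{1+\be}\theta\int_0^\theta\sin^{-\be}s\df s .
\]
A second differentiation gives \eqref{ode}. The function $\cos\theta$ is an independent solution, and it does not vanish at $0$. We also obtain
\[
\pt_r(tf_\be)=f_\be\sin\theta+f_\be'\cos\theta=\sin^{-\be}\theta,
\]
so $(f_\be/\cos\theta)'>0$ away from $\frac\pi2$. Clearly $f_\be>0$ on $(0,\frac\pi2]$. On $(\frac\pi2,\pi)$, the quotient $f_\be/\cos\theta$ increases from $-\infty$ to $\be\int_0^\pi\sin^{-\be}s\df s>0$.
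\end{proof}

Put $\kappa=|\cot\theta_\al|$ and $c_\al=|f_\be'(\theta_\al)|^{-1}$. Define $U=c_\al tf_\be(\theta)$ on the wedge
\[
\{0<\theta<\theta_\al\}=\{r>0,\ x_1<\kappa r\},
\]
and $U=0$ elsewhere. In the wedge,
\begin{equation}\label{Ur}
r^\be U_r=c_\al t^\be .
\end{equation}

\begin{proposition}\label{Prim}
At the point $p=(R_0e_1,0)$, we have $u_\rho\to U$ locally uniformly as $\rho\to0$. On compact subsets of $H$, the free boundaries converge in $C^2$, and the gradients converge uniformly up to the free boundaries. Moreover,
\begin{equation}\label{Rasym}
R(r)=R_0+\kappa r+o(r),\qquad R'(r)\to\kappa,\qquad rR''(r)\to0\quad\mbox{as }r\downarrow0 .
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1: The limit.} By Lemma \ref{Lface}, $p\in\overline F$ and $p'\ne0$. By Lemma \ref{Lblow}, every blow-up limit has the form $V=tf(\theta)$ in $H$, where $f$ is continuous, nonnegative and nonzero, with $f(0)=f(\pi)=0$. Since $V$ is nonincreasing in $x_1$, the set $\{f>0\}$ is an interval $(0,\theta_0)$. Lemma \ref{Lwedge} shows that $f$ is a multiple of $f_\be$ there and that $\theta_0=\theta_\al$. Lemma \ref{Lblow} (iii) fixes the multiple. Thus $V=U$, and the whole family converges.

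Given $\e>0$, for small $\rho$ the function $u_\rho$ is positive at $((\kappa-\e)e_1,1)$. By Lemma \ref{Lblow} (ii), it vanishes at $((\kappa+\e)e_1,1)$. This proves the first relation in \eqref{Rasym}.

{\it Step 2: Derivatives.} Let $z_*\in H\cap\{x_1=\kappa r\}$. There are free boundary points $z_\rho$ of $u_\rho$ with $z_\rho\to z_*$. Near $z_*$ we have $U=((z-z_*)\cdot\tau)_++O(|z-z_*|^2)$, where $\tau$ is the inner unit normal to the wedge.

Transform $u_\rho$ near $z_\rho$ as in \eqref{liouville}, with $\la\rho^2$ in place of $\la$, and rescale $B_\eta(z_\rho)$ to the unit ball. For a fixed small $\eta$ and all small $\rho$, Lemma \ref{Lflat} applies. Its uniform $C^3$ bounds give the stated convergence. In particular, the functions $s\mapsto(R(\rho s)-R_0)/\rho$ converge to $\kappa s$ in $C^2$ near $s=1$. This gives the other two relations in \eqref{Rasym}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
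Proposition \ref{Pshape} gives existence and reduces the theorem to the sets $D=\{|x'|<R(r)\}$. By Propositions \ref{Preg} and \ref{Prim}, $R$ extends continuously to $[0,\infty)$, with $R(0)=R_0>0$. Since $D$ is bounded and connected, $\{R>0\}$ is an interval $[0,\bar r)$. The remaining assertions follow from Proposition \ref{Preg}, because \eqref{change} is an analytic change of variables in $H$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Dilations preserve the form of \eqref{Rasym} and the value of $\kappa$. So near the rim the free boundary is a graph $r=\psi(d)$, where $d=|x'|-a(0)>0$, with
\[
\psi(d)\sim d/\kappa,\qquad\psi'(d)\to1/\kappa,\qquad d\,\psi''(d)\to0 .
\]
By \eqref{change}, $g=(\psi/(1+\be))^{1+\be}$. With $k_\al=((1+\be)\kappa)^{-1-\be}$, we obtain
\[
g\sim k_\al d^{1+\be},\qquad g'\sim(1+\be)k_\al d^{\be},\qquad g''\sim\be(1+\be)k_\al d^{\be-1}.
\]
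The first relation is \eqref{law}. The other two show that $g'$, extended by zero, is H\"older continuous with exponent $\be$ and with no larger exponent.
\end{proof}

\section{The observed boundary}\label{S6}

We locate $\Ga^+$ by counting the nodal domains of $u_r$ in $Y=D\cup F$. The use of nodal domains of a derivative to bound a Morse index is familiar from semilinear equations; see \cite{AP}. We first need the sign of $u_r$ near the hyperplane.

\begin{lemma}\label{Lsign}
There is $r_1>0$ such that $u_r>0$ in $Y\cap\{r<r_1\}$.
\end{lemma}

\begin{proof}
{\it Step 1: Tangential regularity.} Let $v$ be $u$ or one of its rescalings $u_\rho$ at the rim, with $\rho\le1$. Let $B$ be a ball centered on the hyperplane with $v>0$ in $B\cap H$. Difference quotients of $v$ in $x'$ solve the same equation and vanish on the hyperplane. Caccioppoli's inequality bounds those of order one and two in $L^2(\mu)$ on smaller balls. Their absolute values, extended by zero, are subsolutions. So Lemma \ref{Lknown} (ii) bounds $\Delta_{x'}v$, and the equation gives
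\begin{equation}\label{flux}
|\pt_r(r^\be v_r)|\le Cr^\be\sup_Bv\quad\mbox{in }\tfrac12B\cap H,
\end{equation}
where $C$ depends on the radius of $B$ but not on $\rho$.

{\it Step 2: Near the rim.} Consider the points $(x_1e_1,r)$ in the closure of $\{u_\rho>0\}$ with $x_1^2+r^2=1$ and $r>0$. Fix a small $\e>0$. If $r\ge\e$, then $\pt_ru_\rho>0$ for small $\rho$, by Proposition \ref{Prim} and \eqref{Ur}. If $r<\e$, then $x_1$ is close to $-1$ by \eqref{Rasym}, and \eqref{flux} gives
\[
r^\be\pt_ru_\rho(x_1e_1,r)\ge\e^\be\pt_ru_\rho(x_1e_1,\e)-C\e^{1+\be}\ge c_\al-o(1)-C\e^{1+\be}>0 .
\]
By symmetry, $u_r>0$ at all points of $Y$ within some distance $\rho_1$ of the rim.

{\it Step 3: Over the rest of the face.} Let $|y'|\le R_0-\rho_1/2$. For a small fixed $\delta$, the cylinder $\{|x'-y'|\le\sqrt N\delta,\ 0<r\le\delta\}$ lies in $D$. The function
\[
w=r^{1-\be}\big(\delta^2-|x'-y'|^2+(N-1)r^2\big)
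\]
satisfies $Lw=2(N-1)(2-\be)r^{1-\be}>0$, and it is nonpositive on the sides and the bottom. Since $Lu\le0$ and $u\ge c$ on the top, we get $u(y',r)\ge cr^{1-\be}$, uniformly in $y'$.

By \eqref{flux}, $r^\be u_r(y',r)=j(y')+O(r^{1+\be})$ for some number $j(y')$, again uniformly. Integrating in $r$ and comparing with the lower bound gives $j(y')\ge c(1-\be)$. Hence $u_r(y',r)>0$ for small $r$.
\end{proof}

The second variation below is computed as in the Bernoulli problem; compare \cite{CJK}. We write $\nu=-\nabla u$ for the outer unit normal on $F$.

\begin{lemma}\label{Lstable}
Let $w$ be Lipschitz on $Y$, zero near the hyperplane, and such that $\int_Duw\df\mu=0$. Then
\[
\mathcal Q(w):=\int_D(|\nabla w|^2-\la w^2)\df\mu+\int_Fu_{\nu\nu}w^2r^\be\df S\ge0 .
\]
\end{lemma}

\begin{proof}
By density we may take $w\in C_0^\infty(H)$, keeping the orthogonality. Extend $u|_D$ analytically to a function $\bar u$ that is negative just outside $F$. For small $|t|$, put $\phi=\bar u+tw$, $D_t=\{\phi>0\}$, $v_t=\phi1_{D_t}$ and
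\[
\Psi(t)=G(v_t)+\mu(D_t)=\int_{D_t}(|\nabla\phi|^2-\la\phi^2+1)\df\mu .
\]
We have $\|v_t\|^2=1+O(t^2)$ and $\mu(D_t)=m+O(|t|)$. So \eqref{min} gives
\[
\Psi(t)-\Psi(0)\ge(1-\|v_t\|^2)(\mu(D_t)-m)\ge-C|t|^3 .
\]
The free boundary of $D_t$ moves with normal velocity $w/|\nabla\phi|$. After an integration by parts,
\[
\Psi'(t)=-2\int_{D_t}w(L+\la)\phi\df\mu+\int_{\pt D_t}(1-|\nabla\phi|^2)\frac w{|\nabla\phi|}r^\be\df S .
\]
Both integrands vanish at $t=0$. Along the moving boundary, the derivative of $1-|\nabla\phi|^2$ at $t=0$ is $2(w_\nu+u_{\nu\nu}w)$. Therefore
\[
0\le\Psi''(0)=-2\int_Dw(L+\la)w\df\mu+2\int_F(w_\nu+u_{\nu\nu}w)wr^\be\df S=2\mathcal Q(w).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
{\it Step 1: Two nodal domains.} Since $|\nabla u|=1$ on $F$, the vector $(D^2u)\nu$ is normal to $F$. Together with the differentiated equation, this gives
\[
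(L+\la)u_r=\frac\be{r^2}u_r\ \mbox{ in }D,\qquad\pt_\nu u_r+u_{\nu\nu}u_r=0\ \mbox{ on }F.
\]
By Lemma \ref{Lsign}, the connected set $Y\cap\{r<r_1\}$ lies in one component of $\{z\in Y\colon u_r\ne0\}$. For any other component $O$, the function $u_r1_O$ is Lipschitz and vanishes near the hyperplane. Integration by parts gives
\[
\mathcal Q(u_r1_O)=-\be\int_O\frac{u_r^2}{r^2}\df\mu<0 .
\]
Two such components would give a two-dimensional space on which $\mathcal Q$ is negative definite. This space would contain a nonzero function orthogonal to $u$, contrary to Lemma \ref{Lstable}. At the top point $(0,\bar r)$ we have $u_r=-1$. Hence $\{u_r>0\}$ and $\{u_r<0\}$ are both nonempty and path connected in $Y$.

{\it Step 2: One change of sign.} Let $b(r)=u_r(R(r)e_1,r)$ for $0<r\le\bar r$. It is positive near $0$ and negative near $\bar r$. Suppose that $b(s_1)<0<b(s_2)$ with $s_1<s_2$, and choose $s_0<s_1$ with $b(s_0)>0$. Join the boundary points at heights $s_0$ and $s_2$ by a path in $\{u_r>0\}$, and those at heights $s_1$ and $\bar r$ by a path in $\{u_r<0\}$.

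The map $(x',r)\mapsto(|x'|,r)$ sends these to disjoint paths in the closed Jordan region $\{(s,r)\colon0\le s\le R(r),\ 0\le r\le\bar r\}$. Their endpoints alternate along its boundary, which is impossible. So there is $r_*\in(0,\bar r)$ with $b\ge0$ on $(0,r_*)$ and $b\le0$ on $(r_*,\bar r)$.

Parametrize the meridian of $F$ by arc length, from the rim to the top. The derivative of $|x'|$ along it is $-\nu\cdot e_N=u_r$. This function is analytic in the arc length and nonzero near both ends, so it has finitely many zeros. Thus $R$ is strictly increasing on $[0,r_*]$ and strictly decreasing on $[r_*,\bar r]$.

Dilations and the change of variables \eqref{change} preserve this monotonicity and the sign of $\nu\cdot e_N$ on $F$. Since $A\nu\cdot e_N=0$ on $\Ga_N^0$, the set $\Ga^+$ corresponds to $F\cap\{u_r<0\}$, whose closure is $F\cap\{r\ge r_*\}$.
\end{proof}

\end{document}
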